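# Robust Ordinal Regression with Unknown Interactions: A Near-Linear Sample Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust ordinal regression predicts a preference only when all the models compatible with the data agree on it. We study how much data is needed before they agree on most pairs. The alternatives are subsets of $n$ elements, and the utility is a sum of $s$ unknown terms with arbitrary real weights, each involving at most $d$ elements. For fixed $d$, we prove that a ranking of $(s/\varepsilon)^{1+o(1)}\log n$ random alternatives makes all compatible models of this form unanimous on a fraction $1-\varepsilon$ of the pairs. The result holds for product distributions with marginals bounded away from 0 and 1, extends to their mixtures, and tolerates misplaced alternatives. Earlier techniques give a bound of order $n^d/\varepsilon$. Lower bounds show that the dependence on each of $s$, $n$ and $\varepsilon$ is nearly optimal. The proof rests on two inequalities for polynomials on an arbitrary subset of the Boolean cube.

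## 1. Introduction

A decision maker (DM) who compares teams, menus or bundles of features may value an element differently according to the elements that accompany it. Gilbert, Ouaguenouni, Öztürk and Spanjaard [8] describe such preferences by a $\theta$-additive utility, which has one weight for each member of a family $\theta$ of subsets. Their method learns $\theta$ along with the weights. It announces a preference when all the simplest compatible models support it, and abstains otherwise.

Such a method is useful only if its predictions are both correct and frequent. These two qualities are measured experimentally in [8]. Standard generalization bounds do not explain the second one. They show that each compatible model errs on few pairs, whereas an abstention occurs as soon as *some* model dissents. There are up to about $n^{ds}$ families of $s$ terms of size at most $d$, and a different family may dissent on every pair.

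**Objective of the paper.** We prove that unanimity nevertheless requires little more data than ordinary learning. For fixed $d$, a ranking of
$$(s/\varepsilon)^{1+o(1)}\log n$$
random alternatives determines the comparison of all but a fraction $\varepsilon$ of the pairs, simultaneously for all compatible models with at most $s$ terms. No margin, monotonicity or genericity condition is imposed on the weights. The exponent of $s$ does not grow with the degree of the interactions.

If a valid bound $s$ is known, this gives a predictor that is never wrong and rarely abstains. If it is not known, the models with the fewest terms make correct predictions on the same pairs.

**Elicitation setting.** Reference alternatives are drawn independently, and the DM ranks them, with ties allowed. Ranking $m$ alternatives takes $O(m\log m)$ pairwise comparisons. Predictions are evaluated on a fresh pair from the same distribution. We depart from [8] in two respects: a bound $d$ on the degree is fixed, and indifferences are kept as constraints. Section 5 shows that discarding indifferences can have an exponential cost.

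**Organization of the paper.** Section 2 discusses earlier work. Section 3 introduces the model and states the main theorem, which is proved in Section 4. Section 5 gives lower bounds, whose proofs are in Appendix A.

## 2. Related work

The necessary preference relation, on which all compatible value functions agree, is the central object of robust ordinal regression as developed by Greco, Mousseau and Słowiński [9]. Fishburn and LaValle [7] studied ordinal dominance between subsets with binary interactions. Gilbert et al. [8] allow general interactions, make $\theta$ unknown, and study the complexity of finding a simplest model. They give no bound on the rate of abstention.

In learning theory, prediction without error but with abstention is the *reliable and probably useful* learning of Rivest and Sloan [14], also studied as perfect selective classification by El-Yaniv and Wiener [6]. With class labels alone, it can require exponentially many examples even for halfspaces [10]. Sample bounds polylogarithmic in $n$ are known for learning one accurate sparse classifier, as in the work of Zeng and Shen [15] on polynomial threshold functions. They do not certify individual predictions.

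The closest results are those of Kane, Lovett, Moran and Zhang [11] and of Hopkins, Kane and Lovett [10], who show that comparisons make reliable learning of halfspaces feasible. In particular, halfspaces on $D$ binary features have *inference dimension* $O(D\log D)$ [11], which leads to about $D/\varepsilon$ examples, up to logarithmic factors. This handles a known $\theta$, with $D=s$. For an unknown $\theta$, it has to be applied to all candidate terms, so that $D$ is of order $n^d$. The distribution-dependent bounds of [10] also grow at least linearly with the number of features.

Our proof borrows four ideas:

- the pigeonhole argument on subset sums from [11];
- taking differences over a resampled block of variables, which is the decoupling used by Costello, Tao and Vu [5];
- randomly grouping variables to obtain linear relations between values of a polynomial, as in the local correction algorithms of Amireddy et al. [1];
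- using hypercontractivity to control a union of many rare events, as Lovett, Wu and Zhang [12] do for decision lists.

The resulting inequalities bound a sparse polynomial at a point by its typical size on a set. Bounds of this kind are known for Fourier-sparse signals on an interval [4], and on an interval for exponential sums [3]. Here the set is arbitrary.

## 3. From sparse $\theta$-additive models to unanimous predictions

### 3.1. The sparse $\theta$-additive model

We identify a subset of $n$ elements with its characteristic vector $x\in\{0,1\}^n$. A $\theta$-additive utility is a multilinear polynomial
$$f(x)=v_\emptyset+\sum_{S\in\theta}v_S\prod_{i\in S}x_i,$$
where the members of $\theta$ are nonempty. The constant $v_\emptyset$ does not affect preferences. Fix $d\ge1$, and let $\mathcal P(s)$ be the class of such functions with $|\theta|\le s$ and $|S|\le d$ for all $S\in\theta$.

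Fix also $\beta\in(0,1/2]$. A distribution is *balanced* if its coordinates are independent and each equals 1 with a probability in $[\beta,1-\beta]$. The alternatives follow a mixture $\nu$ of $J$ balanced distributions, so their elements may be correlated. The predictor does not need to know $\nu$. The notation $\log$ refers to base 2, and all constants $C,C_1,\dots$ and those hidden in $O(\cdot)$ are absolute.

### 3.2. Unanimous predictions

Let $z_1,\dots,z_m$ be drawn independently from $\nu$, and let $R$ be the weak order on them reported by the DM.

**Definition 1.** A function is *$k$-compatible* with $R$ if, after at most $k$ reference alternatives are deleted, it induces $R$ on the others, including the indifferences. A nonempty family of functions is *unanimous* on $(x,y)$ if $\operatorname{sign}(g(x)-g(y))\in\{-1,0,1\}$ is the same for all its members $g$. This sign is then its prediction.

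A family of accurate models can be unanimous almost nowhere.

**Example 1.** Let $n=s$ be large, let $\nu$ be uniform, and let $f(z)=\sum_i z_i$. For each $x$, put
$$g_x(z)=f(z)+s^{-1/4}\sum_i(2x_i-1)(z_i-\tfrac12).$$
The typical fluctuation of $f$ has order $s^{1/2}$ and that of the added term has order $s^{1/4}$. Thus $g_x$ compares almost all pairs as $f$ does. At $z=x$, however, the added term equals $s^{3/4}/2$. For almost every pair $(x,y)$, the model $g_x$ prefers $x$ and the model $g_y$ prefers $y$.

### 3.3. The sample bound

For $s\ge1$ and $\varepsilon\in(0,1)$, put
$$Z(s,\varepsilon)=\frac d\beta\,2^{\sqrt{\log s}}\,\log\frac2\varepsilon .$$

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$, let $k\ge0$, and suppose that*
$$m\ \ge\ Z(s,\varepsilon/J)^{Cd}\cdot\frac J\varepsilon\Big(s\log(2n)+k+\log\frac1\delta\Big).\tag{1}$$
*For each $f\in\mathcal P(s)$ there is a set $\Sigma_f$ of pairs, independent of the sample and of $\nu\otimes\nu$-measure at least $1-\varepsilon$, such that the following holds with probability at least $1-\delta$. Whenever $f,g\in\mathcal P(s)$ induce the same weak order on all but at most $k$ of the reference alternatives,*
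$$\operatorname{sign}(g(x)-g(y))=\operatorname{sign}(f(x)-f(y))\qquad\text{for all }(x,y)\in\Sigma_f .$$

For fixed $d$, $\beta$ and $J$, the first factor in (1) is $(s/\varepsilon)^{o(1)}$.

**Corollary 1.** *Suppose that (1) holds with $2k$ in place of $k$. With probability at least $1-\delta$, the following statements hold for every report $R$.*

1. *Every nonempty family of $k$-compatible functions in $\mathcal P(s)$ is unanimous on a set of pairs of measure at least $1-\varepsilon$.*
2. *If the DM's utility $f$ lies in $\mathcal P(s)$ and is $k$-compatible, every such family predicts all pairs of $\Sigma_f$ correctly. The family of all $k$-compatible functions in $\mathcal P(s)$ makes no wrong prediction on any pair.*
3. *Under the same assumption, consider the $k$-compatible functions of degree at most $d$ that have the fewest terms. They predict all pairs of $\Sigma_f$ correctly.*

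*Proof.* Two $k$-compatible functions induce the same order outside at most $2k$ reference alternatives. Theorem 1, applied to any member of the family, gives the first statement. Applied to $f$, it gives the second, since a family containing $f$ cannot be unanimously wrong. The functions in the third statement have no more terms than $f$, so they belong to $\mathcal P(s)$. ∎

The third statement concerns the simplicity criterion `card` of [8], and this predictor does not use the value of $s$. Their criterion `ws`, which minimizes $\sum_{S\in\theta}|S|$, is covered in the same way with $sd$ in place of $s$.

## 4. Bounding the rate of abstention

This section proves Theorem 1. The difficulty is to find exceptional sets that do not depend on the competing model $g$. We proceed in four steps.

- A sparse polynomial that is large at a non-exceptional point of a set is also large on a very small, but quantified, part of that set (Subsection 4.1).
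- For any polynomial of low degree, such a very small part can be enlarged to a substantial one (Subsection 4.2).
- Applied to pairs of alternatives of similar rank, these two facts locate almost every alternative with respect to a threshold, for all $g$ at once (Subsection 4.3).
- Uniform convergence and a recursive choice of thresholds complete the proof (Subsection 4.4).

In the first two subsections, $U$ is a finite set of variables with a balanced distribution $\mu$, and subsets of $\{0,1\}^U$ are viewed as events. The polynomials may involve any number of further independent balanced variables. We still write $\mu$ for the joint distribution. The exceptional sets are subsets of $\{0,1\}^U$, chosen before these further variables.

### 4.1. From a single point to a small set

**Lemma 1.** *Let $|U|\le N$, $E\subseteq\{0,1\}^U$ and $\delta\in(0,1)$. For integers $b\ge2$ and $h\ge0$, put*
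$$r=4db,\qquad \Lambda=\ln\frac1\delta+r\ln\frac{N+1}\beta .$$
*There is $X\subseteq E$ with $\mu(X)\le\delta$ such that, for every $x\in E\setminus X$ and every polynomial $p$ of degree at most $d$ with fewer than $b^h$ nonconstant monomials,*
$$\mu\big\{y\in E:\ |p(y)|\ge |p(x)|/(4r)^h\big\}\ \ge\ \exp(-r8^h\Lambda).$$

*Proof.* We use induction on $h$, for all $U,N,E,\delta$ together. If $h=0$, then $p$ is constant. Take $X=E$ if $\mu(E)\le\delta$, and $X=\emptyset$ otherwise. Now let $h\ge1$.

*Splitting the variables.* Fix an order on $U$ and extend it to all variables. The *load* of a variable is the number of monomials of $p$ containing it. The total load is less than $db^h$, so the set $H$ of variables of load at least $b^{h-1}/4$ has fewer than $r$ members.

Scan the other variables in order, closing a block as soon as its total load reaches $b^{h-1}/4$. This partitions them into blocks $B_1,\dots,B_r$, some possibly empty, each of load less than $b^{h-1}/2$. Call $(H\cap U,B_1\cap U,\dots,B_r\cap U)$ the *pattern* of $p$. It is determined by $H\cap U$ and the sizes $|B_j\cap U|$, so there are at most $(N+1)^{2r}$ patterns. Put
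$$\kappa=\frac{\delta}{4r(N+1)^{2r}} .$$
Since $4r\le2^r\le\beta^{-r}$, we have $\ln(1/\kappa)\le2\Lambda$.

*The exceptional set.* Fix a pattern and values for the variables of $H\cap U$. Let $F\subseteq\{0,1\}^{U\setminus H}$ be the corresponding slice of $E$. Write $y[u]$ for the point obtained from $y$ by replacing block $B_j$ with $u$, and define
$$F_j=\{(y,u): y\in F,\ y[u]\in F\},\qquad \sigma_j(y)=\Pr_u\big(y[u]\in F\big).$$
Here $u$ is an independent copy of the block. The event $F_j$ depends on at most $2N$ variables. Let $X_j\subseteq F_j$ be given by the induction hypothesis with parameters $2N$, $\kappa^2$ and $h-1$. The corresponding value of $\Lambda$ is
$$2\ln\frac1\kappa+r\ln\frac{2N+1}\beta\le6\Lambda .$$

Starting from $y^0\in F$, construct $y^1,\dots,y^r$ as follows: $y^j$ is obtained from $y^{j-1}$ by resampling $B_j$, conditionally on remaining in $F$. Call step $j$ *bad* if
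$$\sigma_j(y^{j-1})<\kappa\qquad\text{or}\qquad(y^{j-1},y^j_{B_j})\in X_j .$$
The probability that some step is bad depends only on the pattern, the slice and the $U$-coordinates of $y^0$.

Give $y^0$ the restriction of $\mu$ to $F$, without normalizing. Each step preserves this measure. Since $\sigma_j$ does not depend on block $B_j$, the event $\sigma_j(y^{j-1})<\kappa$ has mass $\mathbb E[\sigma_j\mathbf 1_{\sigma_j<\kappa}]\le\kappa$. Outside this event, $(y^{j-1},y^j_{B_j})$ has density at most $1/\kappa$ with respect to the product measure. It therefore falls in $X_j$ with mass at most $\kappa$.

The walks with a bad step thus have mass at most $2r\kappa$. Discard the starting points from which a bad step has probability greater than $1/2$. They have measure at most $4r\kappa$ in the slice. Let $X$ consist of all discarded points. Averaging over slices and summing over patterns gives $\mu(X)\le\delta$.

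*The inequality.* Let $x\in E\setminus X$. Given $p$, fix the variables of $H$ at their values in $x$, and start the walk at $x$ with the blocks of $p$. Put $p_j(y,u)=p(y)-p(y[u])$. The monomials disjoint from $B_j$ cancel, so $p_j$ has fewer than $b^{h-1}$ nonconstant monomials. Moreover,
$$p(x)=p(y^r)+\sum_{j=1}^r p_j(y^{j-1},y^j_{B_j}).\tag{2}$$

Suppose first that, on some walk with no bad step, a term of the sum has absolute value at least $|p(x)|/(2r)$. By induction, the pairs $(y,u)\in F_j$ with
$$|p_j(y,u)|\ge\frac{|p(x)|}{2r(4r)^{h-1}}$$
have measure at least $\eta=\exp(-6r8^{h-1}\Lambda)$. For each of them, $|p|\ge|p(x)|/(4r)^h$ at $y$ or at $y[u]$. Under the product measure, both points have law $\mu$. The required inequality therefore holds on a part of $F$ of measure at least $\eta/2$.

Otherwise, (2) gives $|p(y^r)|\ge|p(x)|/2$ on every walk with no bad step. These walks have total probability at least $1/2$. A walk from $x$ is determined by its endpoint $y$, and if it has no bad step, its probability is at most $\kappa^{-r}\mu(y)$. Their endpoints therefore have measure at least $\kappa^r/2\ge\eta/2$.

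In both cases, fixing the variables of $H$ costs a further factor of at least $\beta^r$. Finally, $\beta^r\eta/2\ge e^{-2\Lambda}\eta\ge\exp(-r8^h\Lambda)$. ∎

### 4.2. From a small set to a large set

For disjoint sets $E_1,\dots,E_L$, write $E_{\ge j}=E_j\cup\dots\cup E_L$.

**Lemma 2.** *Let $E_1,\dots,E_L\subseteq\{0,1\}^U$ be disjoint. Let $\delta\in(0,1)$, $w\ge\max\{2,\ln(1/\delta)\}$ and $\Gamma\ge(dw/\beta)^{C_1d}$. There is $X\subseteq E_{\ge1}$ with $\mu(X)\le\delta$ such that, for every $j$, every $a\ge0$ and every polynomial $p$ of degree at most $d$,*
$$\mu\{y\in E_{\ge j}\setminus X:|p(y)|>a\}\ge e^{-w}\quad\Longrightarrow\quad\mu\{y\in E_{\ge j}:|p(y)|>a/\Gamma\}\ge\delta/\Gamma .$$

We use the general hypercontractivity theorem [13, Chapter 10]. For a balanced distribution and $Q>2$, it states that the noise operator satisfies $\|T_\sigma\phi\|_2\le\|\phi\|_{Q/(Q-1)}$ whenever $0\le\sigma\le\beta^{1/2-1/Q}/\sqrt{Q-1}$.

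Suppose that $y\sim\mu$, and that $y'$ independently keeps each coordinate of $y$ with probability $\rho\le\beta/Q$ and resamples it otherwise. Taking $\sigma=\sqrt\rho$ and applying the Cauchy–Schwarz inequality, we get
$$\Pr(y\in A,\ y'\in A')\le\big(\mu(A)\mu(A')\big)^{1-1/Q}\tag{3}$$
for all sets $A,A'$.

*Proof of Lemma 2.* Choose a prime $q$ between $C_0(dw/\beta)^4$ and twice this number, and put
$$D=q^{2d},\qquad M=\lceil2D^2/\delta\rceil,\qquad Q=w+1+\ln(2eM).$$
Then $Q\log M=O((dw\ln q)^2)$, so $Q\log M\le\beta q$ when $C_0$ is large enough.

*A family of weakly correlated points.* Fix an ordered list of $M$ distinct univariate polynomials over $\mathbb F_q$, each of degree at most $\log M$. For every variable $i$, draw a uniform $\gamma_i\in\mathbb F_q$ and bits $(\xi_{i,v})_{v\in\mathbb F_q}$ with the law of that variable, all independently. For each $P$ in the list, define a point $y^P$ by
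$$y^P_i=\xi_{i,P(\gamma_i)} .$$
Each $y^P$ has law $\mu$. Two distinct polynomials $P,P'$ agree on a fraction $\rho\le(\log M)/q\le\beta/Q$ of the field. Hence (3) applies to $(y^P,y^{P'})$.

Define $\psi(P)\in\{0,1\}^D$ with one coordinate for each $(t_1,\dots,t_d,v_1,\dots,v_d)\in\mathbb F_q^{2d}$, indicating whether $P(t_l)=v_l$ for all $l$. Once the random choices are fixed, a monomial of degree at most $d$ in $y^P$ depends on at most $d$ values of $P$. Consequently, for every $p$ of degree at most $d$, the value $p(y^P)$ is a linear function of $\psi(P)$.

*The exceptional set.* Scan the $P$ with $y^P\in E_L$, then those with $y^P\in E_{L-1}$, and so on, following the list within each group. *Keep* $P$ unless $\psi(P)$ is a combination of the vectors already kept, with coefficients in $\{-1,0,1\}$.

The kept vectors have distinct subset sums. Indeed, an equality between two such sums would express the last vector involved in their difference through earlier ones. If $t$ vectors are kept, then $2^t\le(t+1)^D$. As $D$ is large, this gives $t\le D^2$.

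Now choose $P$ uniformly from the list, independently of the other choices. Let $X$ be the set of $u\in E_{\ge1}$ such that
$$\Pr\big(P\text{ is kept}\mid y^P_U=u\big)>1/2 .$$
Since $P$ is kept with probability at most $D^2/M$, we have $\mu(X)\le2D^2/M\le\delta$. The coordinates of $y^P$ outside $U$ are independent of $P$ and of all the choices made on $U$. Conditioning on them does not change the displayed probability.

*The implication.* Let $A$ and $A'$ be the sets in its hypothesis and conclusion. With probability at least $\mu(A)/2$, the point $y^P$ lies in $A$ and $P$ is not kept. Then $p(y^P)$ is a signed sum of at most $D^2$ values $p(y^{P'})$, where each $P'$ was scanned before $P$. All these points lie in $E_{\ge j}$. For $C_1$ large enough, $\Gamma\ge45D^2$, so one of them lies in $A'$. By (3),
$$\mu(A)/2\le M\big(\mu(A)\mu(A')\big)^{1-1/Q}.$$
Since $\mu(A)\ge e^{-w}\ge e^{-Q}$, it follows that $\mu(A')^{1-1/Q}\ge1/(2eM)$. Since $Q-1\ge\ln(2eM)$, we conclude that
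$$\mu(A')\ge\frac1{2e^2M}\ge\frac{\delta}{45D^2}\ge\frac\delta\Gamma .\qquad∎$$

### 4.3. Locating an alternative with respect to a threshold

A *lower set* of $f$ is a set $\{f\le\tau\}$, possibly empty. Because the cube is finite, the sets $\{f<\tau\}$ are also lower sets.

**Definition 2.** A function $g$ is *$(K,\alpha)$-aligned* with $f$ under $\mu$ if, for all reals $c_1,\dots,c_K$, there are lower sets $T_1,\dots,T_K$ of $f$ such that
$$\mu\Big(\bigcup_{l=1}^K\big(\{g\le c_l\}\,\triangle\,T_l\big)\Big)\le\alpha .$$

The error $\alpha$ is shared by all $K$ thresholds. This will make the sample size depend on $s\log n+K$ rather than on their product.

**Proposition 1.** *Let $\mu$ be balanced, let $T$ be a lower set of $f\in\mathcal P(s)$, let $\varepsilon\in(0,1)$, and write $Z=Z(s,\varepsilon)$. Let $K\ge sZ^{C_2d}$ and $\alpha\le\varepsilon Z^{-C_2d}$. There is $X\subseteq T$ with $\mu(X)\le\varepsilon$ such that, for every real $c$ and every $g\in\mathcal P(s)$ that is $(K,\alpha)$-aligned with $f$,*
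$$\mu(T\cap\{g>c\})\le\alpha\quad\Longrightarrow\quad g(x)\le c\ \text{ for all }x\in T\setminus X .$$

*Proof.* If $\mu(T)\le\varepsilon$, take $X=T$. Assume from now on that $\mu(T)>\varepsilon$.

*Parameters.* We will use Lemma 1 with
$$h=\big\lceil\sqrt{\log(2s+1)}\,\big\rceil,\qquad b=\big\lceil(2s+1)^{1/h}\big\rceil,\qquad r=4db,\qquad K_0=(4r)^h .$$
We have $2s<b^h\le2^h(2s+1)$ and $2\le b\le2^h=O(Z)$. It follows that $r8^h=Z^{O(1)}$ and $K_0\le3s(32d)^h\le sZ^{O(d)}$. For a constant $C_3$ to be chosen, put
$$w=Z^{C_3},\quad\Gamma=\big\lceil(dw/\beta)^{C_1d}\big\rceil,\quad L=\Big\lceil\frac{10^4\Gamma^2\mu(T)}\varepsilon\Big\rceil,\quad\lambda=\frac{\mu(T)}L,\quad\lambda'=\frac\lambda{K_0}.$$
Thus $\varepsilon/(2\cdot10^4\Gamma^2)\le\lambda\le\varepsilon/(10^4\Gamma^2)$. Let $N=2(sd+\lceil\log(2/\lambda')\rceil)$. We require
$$r8^h\Big(\ln\frac{100}{\varepsilon\lambda'^2}+r\ln\frac{N+1}\beta\Big)\le w.\tag{4}$$
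Since $\ln(1/\lambda')=O(\log(s/\varepsilon)+C_3d\log Z)$, the left side is at most $C_3Z^{O(1)}$, with an exponent independent of $C_3$. As $Z\ge2$, (4) holds for $C_3$ large enough. We then choose $C_2$ so that
$$K\ge2\Gamma K_0\qquad\text{and}\qquad\alpha\le\lambda/5 .$$

*Bins.* Add $\lceil\log(2/\lambda')\rceil$ auxiliary uniform bits, on which $f$ and $g$ do not depend. Let $U$ consist of these bits and the at most $sd$ variables of $f$. Each point of $\{0,1\}^U$ has mass at most $\lambda'/2$.

List the points of $T\subseteq\{0,1\}^U$ by nondecreasing value of $f$. Cut the list whenever the cumulative mass first reaches a multiple of $\lambda'$. This gives *fine bins* $E_1,\dots,E_{LK_0}$, each of measure in $[\lambda'/2,2\lambda']$. Taking them in consecutive groups of $K_0$ gives *coarse bins* $G_1,\dots,G_L$, each of measure in $[\lambda/2,2\lambda]$. Every lower set of $f$ meets the list in an initial segment.

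*The exceptional set.* We apply the lemmas to sets of pairs, under $\mu\otimes\mu$. These sets depend on at most $N$ variables.

- Lemma 2, applied to the sets $G_j\times G_{j-1}$ for $j\ge2$ with $\delta=\varepsilon\lambda/100$, gives a set $X'$.
- Lemma 2, applied to the sets $E_i\times E_i$ with $\delta=\varepsilon\lambda'/100$, gives a set $X''$.
- Lemma 1 is applied to each $(E_i\times E_i)\setminus X''$ with $\delta=\varepsilon\lambda'^2/100$. Let $Y$ be the union of $X''$ and the resulting exceptional sets.

By (4), both uses of Lemma 2 are allowed, and the lower bound in Lemma 1 is at least $e^{-w}$. There are at most $1/\lambda'$ fine bins, so $Y$ has measure at most $\varepsilon\lambda'/50$.

Call a point $x\in E_i\subseteq G_j$ *exceptional* in each of the following cases, where proportions refer to measure:

1. $j=1$;
2. $(x,x')\in Y$ for more than half of the $x'\in E_i$;
3. $j\ge2$ and $X'$ covers more than one eighth of $E_i\times G_{j-1}$.

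These cases have measure at most $2\lambda$, $4\varepsilon/50$ and $16\varepsilon/100$ respectively, for a total below $\varepsilon$. Let $X$ consist of the alternatives in $T$ all of whose extensions by auxiliary bits are exceptional. Then $\mu(X)\le\varepsilon$.

Let $g$ and $c$ satisfy the hypotheses, and fix a non-exceptional $x\in E_i\subseteq G_j$. It remains to show that $g(x)\le c$.

*The range of $g$ above $x$.* Let $c_0$ be a median of $g$ on $G_{j-1}$. The part of $G_{j-1}$ where $g\ge c_0$ has measure at least $\lambda/4>\alpha$. In particular, $\Delta=c-c_0\ge0$.

By alignment, $\{g<c_0\}$ differs from some lower set on a set of measure at most $\alpha$. That lower set cannot contain $G_{j-1}$, so it is disjoint from $G_{\ge j}$. Therefore
$$c_0\le g\le c\quad\text{on }G_{\ge j},\text{ outside a set of measure at most }2\alpha.\tag{5}$$

*Few neighbouring pairs have distant values.* Let $(B_t)$ be either the coarse bins, with $\ell=\lambda$ and $t_0=j$, or the fine bins, with $\ell=\lambda'$ and $t_0=i$. Put $k'=2\Gamma\lambda/\ell$, an integer at most $K$. We claim that
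$$(\mu\otimes\mu)\Big\{(y,y')\in\bigcup_{t\ge t_0}B_t\times(B_{t-1}\cup B_t):\ |g(y)-g(y')|>\frac\Delta{k'}\Big\}<\frac{\varepsilon\ell}{100\Gamma}.\tag{6}$$

Apply alignment to the levels $c_l=c_0+l\Delta/k'$ for $1\le l<k'$, obtaining lower sets $T_l$. Let $W$ be the union of the corresponding error set and the set excluded in (5). Then $\mu(W)\le3\alpha$. The pairs in (6) having a member in $W$ have measure at most $2\cdot3\alpha\cdot4\ell=24\alpha\ell$.

Consider any other pair in (6) with $t>t_0$. Its two values lie in $[c_0,c]$ and differ by more than $\Delta/k'$. Some set $\{g\le c_l\}$ thus contains exactly one of its members, and so does $T_l$. Each $T_l$ splits $B_{t-1}\cup B_t$ for at most two indices $t$. Counting $t_0$, at most $2k'$ indices are involved, and each contributes measure at most $8\ell^2$. The total is at most
$$24\alpha\ell+16k'\ell^2\le37\Gamma\lambda\ell<\frac{\varepsilon\ell}{100\Gamma},$$
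which proves (6).

*Conclusion.* Put $p(y,y')=g(y)-g(y')$. This polynomial has at most $2s$ nonconstant monomials.

Let $x'\in E_i$ with $(x,x')\notin Y$, and suppose that $|p(x,x')|>\Delta/2$. By Lemma 1, $|p|>\Delta/(2K_0)$ on a part of $(E_i\times E_i)\setminus X''$ of measure at least $e^{-w}$. By Lemma 2, $|p|>\Delta/(2\Gamma K_0)$ on a part of $\bigcup_{t\ge i}E_t\times E_t$ of measure at least $\varepsilon\lambda'/(100\Gamma)$. This contradicts (6) for the fine bins. Hence $|g(x)-g(x')|\le\Delta/2$ for at least half of the $x'\in E_i$.

Suppose now that $g(x)>c$. Then $g>c_0+\Delta/2$ on at least half of $E_i$, while $g\le c_0$ on at least half of $G_{j-1}$. Thus $p>\Delta/2$ on at least a quarter of $E_i\times G_{j-1}$. After removing $X'$, at least an eighth remains. Its measure is at least $\lambda\lambda'/32\ge e^{-w}$, by (4).

Lemma 2 then gives $|p|>\Delta/(2\Gamma)$ on a part of $\bigcup_{t\ge j}G_t\times G_{t-1}$ of measure at least $\varepsilon\lambda/(100\Gamma)$. This contradicts (6) for the coarse bins. ∎

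### 4.4. Proof of Theorem 1

Write $\nu=\sum_{i=1}^J\pi_i\mu_i$, where the $\mu_i$ are balanced and, without loss of generality, all $\pi_i>0$. Put
$$t=\Big\lceil\log\frac2\varepsilon\Big\rceil,\quad\varepsilon_0=\frac\varepsilon{16t},\quad\Gamma_*=Z(s,\varepsilon_0/J)^{C_2d},\quad K=\lceil s\Gamma_*\rceil,\quad\alpha=\frac{\varepsilon_0}{J\Gamma_*}.$$

*The sample.* We use Vapnik's relative uniform convergence bound [2, Appendix A3]. If a family of sets has at most $\Pi$ traces on any $2m$ points, then with probability at least $1-8\Pi e^{-\alpha m/16}$, each member of measure greater than $\alpha$ contains more than $\alpha m/2$ sample points. We apply it to all sets
$$\bigcup_{l=1}^K\big(\{g\le c_l\}\,\triangle\,\{f\le\tau_l\}\big),\qquad f,g\in\mathcal P(s),\quad c_l,\tau_l\in\mathbb R.\tag{7}$$

There are at most $(n+1)^{ds}$ choices of $\theta$. For a given $\theta$, the weak order on $2m$ points is determined by the signs of $\binom{2m}2$ linear forms in at most $s$ weights. Since $u$ linear forms on $\mathbb R^s$ have at most $\sum_{i\le s}2^i\binom ui\le(2u+1)^s$ sign patterns, there are at most $(2m)^{2s}$ such orders. Each threshold cuts a given order in at most $2m+1$ ways. We may therefore take
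$$\Pi=(n+1)^{2ds}(2m+1)^{4s+2K}.$$

The failure probability is at most $\delta$, and $\alpha m/2\ge k$, as soon as $m$ is at least a sufficiently large constant times
$$\frac1\alpha\Big(ds\log(2n)+K\log\frac K\alpha+k+\log\frac1\delta\Big).$$
This follows from (1) for $C$ large enough. We assume from now on that every set (7) containing at most $k$ sample points has measure at most $\alpha$.

Let $f,g\in\mathcal P(s)$ induce the same weak order after at most $k$ deletions, and call the remaining reference alternatives *retained*. For each $c_l$, there is a $\tau_l$ such that $\{g\le c_l\}$ and $\{f\le\tau_l\}$ contain the same retained points. Thus $g$ is $(K,\alpha)$-aligned with $f$ under $\nu$, and hence $(K,\alpha/\pi_i)$-aligned under each $\mu_i$.

*One threshold.* Let $T$ be a lower set of $f$, and put $\varepsilon_i=\varepsilon_0/(J\pi_i)$. For each $i$ with $\varepsilon_i<1$, apply Proposition 1 to $\mu_i$ with parameters $\varepsilon_i$, $K$ and $\alpha/\pi_i=\varepsilon_i/\Gamma_*$. There is at least one such $i$. Let $X_T$ be the intersection of the resulting sets. It depends on neither $g$ nor the sample, and
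$$\nu(X_T)\le\sum_i\pi_i\min\{1,\varepsilon_i\}\le\varepsilon_0 .$$

Let $c$ be the largest value of $g$ on the retained points of $T$, or a number below $\min g$ if there are none. The set $\{g\le c\}\triangle T$ contains no retained point, so its $\nu$-measure is at most $\alpha$. Proposition 1 gives $g\le c$ on $T\setminus X_T$. In other words:

(a) Every $x\in T\setminus X_T$ satisfies $g(x)\le g(z)$ for some retained $z\in T$.

The same argument for $-f$ and $-g$ gives a set $X'_T$ of measure at most $\varepsilon_0$ such that:

(b) Every $y\notin T\cup X'_T$ satisfies $g(y)\ge g(z')$ for some retained $z'\notin T$.

For a real $\tau$, let $Y_\tau$ be the union of the four exceptional sets associated with $\{f<\tau\}$ and $\{f\le\tau\}$. Then $\nu(Y_\tau)\le4\varepsilon_0$. We claim that $g$ compares $x$ and $y$ as $f$ does whenever
$$x,y\notin Y_\tau\qquad\text{and}\qquad f(x)\le\tau\le f(y).\tag{8}$$

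If $f(x)<f(y)$, one of the two lower sets contains $x$ and not $y$. Then (a) and (b) give $g(x)\le g(z)<g(z')\le g(y)$.

If $f(x)=f(y)=\tau$, apply (a) to $\{f\le\tau\}$ and (b) to $\{f<\tau\}$. We obtain $f(z)\le\tau\le f(z')$, and so $g(x)\le g(z)\le g(z')\le g(y)$. Exchanging $x$ and $y$ gives equality.

*All pairs.* Let $\Sigma_f$ be the set of pairs that satisfy (8), in one order or the other, for some $\tau$. To bound its measure, start with the whole cube and perform $t$ rounds of splitting. In each round, every nonempty part $W$ is replaced by $W\cap\{f<\tau_W\}$ and $W\cap\{f>\tau_W\}$, where $\tau_W$ is a median of $f$ on $W$.

Each final part has measure at most $2^{-t}$. The pairs lying in a common final part therefore have measure at most $\varepsilon/2$.

Any other pair lies in some split part $W$ with $\tau_W$ weakly between its two values. It belongs to $\Sigma_f$ unless one of its members is in $Y_{\tau_W}$. For a given $W$, these exceptions have measure at most $8\varepsilon_0\nu(W)$. The parts in one round are disjoint, so the total over all rounds is at most $8t\varepsilon_0=\varepsilon/2$. Hence $\Sigma_f$ has measure at least $1-\varepsilon$. ∎

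## 5. Lower bounds

In the next three propositions, $\nu$ is uniform and the DM makes no error. The first shows that the factor $s\log n$ is needed, up to a logarithm, even by methods that choose their questions and are allowed to be wrong.

**Proposition 2.** *Let $d=1$ and $n\ge64s$. Suppose that, for every $f\in\mathcal P(s)$, a procedure correctly predicts a fraction $199/200$ of the pairs with probability at least $1/2$. If it asks at most $q$ pairwise comparisons, then $q=\Omega(s\log(n/s))$. If it observes a ranking of $m$ alternatives, then $m\log m=\Omega(s\log(n/s))$.*

The second shows that the exponent of $1/\varepsilon$ in Theorem 1 cannot be lowered when $d\ge3$.

**Proposition 3.** *Let $d=3$, $t=\lceil2\log(m+2)\rceil$, $n\ge t$ and $s\ge t^3$. For some $f\in\mathcal P(s)$, the family of all $0$-compatible functions in $\mathcal P(s)$ abstains on an expected fraction at least $1/(m+2)$ of the pairs.*

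These bounds concern the factors separately. We do not claim that their product is necessary. The third proposition explains why indifferences must be recorded.

**Proposition 4.** *Let $n=s\ge C\ln(2m)$ and $f(x)=\sum_ix_i$. The family of additive functions satisfying all the observed strict preferences abstains on a set of strictly ordered pairs of expected measure $\Omega(1/\sqrt{\ln(2m)})$.*

With $s$ of order $\varepsilon^{-2}$, discarding indifferences thus requires $\exp(\Omega(\varepsilon^{-2}))$ alternatives, even though $\theta$ is known.

**Remark 1.** Some assumption on $\nu$ is also necessary. Let $\nu$ be uniform on the subsets of size $d$, and let $f=0$. For every unobserved subset $S$ of this size, the monomial $\prod_{i\in S}x_i$ is compatible with the data and prefers $S$ to all the others. Unanimity on most pairs then requires $\Omega\big(\binom nd\big)$ alternatives, already for $s=1$.

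## 6. Conclusion

For interactions of bounded degree and balanced distributions, requiring the agreement of all compatible sparse models costs little data. The number of reference alternatives is nearly linear in the number of terms and logarithmic in the number of elements. This gives a guarantee on both the frequency and the correctness of robust ordinal predictions when the interactions are unknown.

Three questions remain open here. The theorem bounds the amount of data and does not provide a fast test of unanimity. It does not cover the lexicographic criterion of [8], which minimizes the degree first and may therefore select models with many terms. Finally, for fixed $\varepsilon$, $\beta$ and $J$, the bound is nearly linear in $s$ when $d=o(\sqrt{\log s})$, and we do not know whether a bound polynomial in $s$ and $2^d$ holds for all degrees.

## Appendix A. Proofs of the lower bounds

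*Proof of Proposition 2.* Form $s$ disjoint groups of $\ell=\lfloor n/s\rfloor$ elements, and consider the $\ell^s$ sets containing one element from each group. Each shares at least $s/2$ elements with at most $2^s\ell^{s/2}$ of them. We can therefore choose at least $(\ell/4)^{s/2}$ such sets with pairwise intersections smaller than $s/2$. For each chosen $B$, let $f_B(x)=\sum_{i\in B}x_i$.

For distinct $B,B'$ and a random pair $(x,y)$, write
$$f_B(x)-f_B(y)=W+Y_1+Y_2,\qquad f_{B'}(x)-f_{B'}(y)=W+Y_1'+Y_2'.$$
Here $W$ is the sum over $B\cap B'$, the sums $Y_1,Y_1'$ each have $|B\cap B'|$ terms, and $Y_2,Y_2'$ are nonempty sums. These five variables are independent and symmetric. The event
$$|W|\le\min\{|Y_1|,|Y_1'|\},\qquad Y_1\ge0\ge Y_1',\qquad Y_2>0\ge Y_2'$$
has probability at least $\frac13\cdot\frac14\cdot\frac18=\frac1{96}$. On this event, the two utilities disagree.

A given output is therefore successful for at most one $f_B$. For some fixed value of its random choices, the procedure succeeds for at least half of these utilities. It must then have at least $\frac12(\ell/4)^{s/2}$ possible transcripts. There are at most $3^q$ transcripts in the first case and $m^m$ in the second. ∎

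*Proof of Proposition 3.* Let $f(x)=\sum_{i=1}^t2^{i-1}x_i$. With probability at least $1/2$, its values at $x,y,z_1,\dots,z_m$ are distinct. Given this event, $x$ and $y$ are adjacent in the ranking with probability $2/(m+2)$.

Suppose that they are, and call their values $u<u'$. The cubic
$$\phi(v)=(v-u)\Big(v-\frac{u+u'}2\Big)(v-u')$$
is strictly increasing on the complement of $[u,u']$. Hence $g=\phi\circ f$ is $0$-compatible. It has degree at most 3 and at most $t^3$ nonconstant monomials. Since $g(x)=g(y)$ and $f(x)\ne f(y)$, the family abstains on $(x,y)$. ∎

*Proof of Proposition 4.* Put $a=\sqrt{s\ln(2m)}$. Given $(x,y)$, define
$$g(z)=f(z)+\frac1{2a}\sum_i(y_i-x_i)(z_i-\tfrac12).$$
By Hoeffding's inequality and a union bound, $|g-f|<1/2$ at every reference alternative with probability at least $1/2$. Since $f$ is integer-valued, $g$ then satisfies all the observed strict preferences.

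If $x$ and $y$ differ in at least $s/4$ coordinates and
$$0<f(x)-f(y)\le\frac s{8a},$$
then $g(y)\ge g(x)$, so the family abstains. The condition on the number of coordinates fails with probability at most $e^{-s/8}$. By the Berry–Esseen theorem, the displayed event has probability $\Omega(1/\sqrt{\ln(2m)})-O(1/\sqrt s)$. The result follows when $C$ is large enough. ∎
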